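# The Convergence of TD(λ) and Sarsa(λ) with a Greedy Policy and Periodic Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fairbank and Alonso showed that TD(λ) and Sarsa(λ) can diverge when a greedy policy is perturbed by exploration noise. This paper asks whether the divergence can be removed by choosing the exploration, while keeping the weight update. We show that it can, for deterministic episodic problems and any smooth critic with one quickly learned bias weight per time step. If the problem is fully actuated, then for every λ, including λ = 0, an exploration signal that is periodic across episodes turns TD(λ) into gradient ascent on the total reward. With staggered bias learning rates, the same holds to any desired accuracy for model-free Sarsa(λ), without full actuation. Noise drawn independently in each episode suffices above a sharp threshold on λ. Below it, we give examples that diverge under every such noise.

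**Index Terms:** Reinforcement Learning, Adaptive Dynamic Programming, Greedy Policy, Exploration, Convergence

## I. Introduction

Many algorithms in Reinforcement Learning and Adaptive Dynamic Programming train an approximate value function, or critic, while acting greedily on it. Fairbank and Alonso [1] gave a small problem on which this fails. They proved divergence for value-gradient learning, VGL(λ), and observed it for TD(λ) and Sarsa(λ), at both λ = 0 and λ = 1. The one survivor was VGLΩ(1), whose special weighting matrix $\Omega_t$ makes it gradient ascent on the total reward [2], [3].

TD(λ) has no $\Omega_t$ matrix to choose. It does have exploration noise, which [1] took to be white and of equal variance at each step. In this paper we ask whether the exploration can do the work of $\Omega_t$. We find that it can, and that it can also do the work of λ. For example, the TD(0) divergence of [1] becomes convergence to the optimal policy under a fixed cycle of five exploratory episodes.

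Existing guarantees for the standard weight updates restrict the critic or the policy:

- For a fixed policy, on-policy TD(λ) converges with a linear critic, but it can diverge with a nonlinear one [4].
- Nonlinear results use reversibility [5], wide networks near their initial weights [6], or added regularisation and weight noise [7].
- Linear Sarsa converges if the policy is sufficiently insensitive to the weights [8]. More generally, it converges to a region [9].
- Exploration can be designed to keep linear Q-learning bounded, but this does not ensure a unique fixed point [10].

Those papers allow stochastic environments, whereas we keep the deterministic setting of the examples in [1]. In that setting we allow any smooth critic and any λ. The critic need not be able to represent the true value function. Unlike VGLΩ(1), the algorithms need no derivatives of the state rewards.

Several ingredients have precedents. The resemblance between averaged TD(λ) and VGL(λ) is noted in [1], [3]. Kolter [11] reweights samples to stabilise linear policy evaluation. Soft Q-learning is related to policy gradients in [12], using a learned state-value baseline. Probing with sinusoids through a high-pass filter is the principle of extremum seeking [13], and sinusoidal exploration is used in [14]. Our convergence argument is a form of the ODE method [15]. The new observation is that *the bias weights of TD(λ) already form such a filter, and its phase shifts can be used to replace the eligibility trace*.

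The rest of this introduction and section II give definitions. Section III calculates the averaged weight update. Sections IV and V give the convergence results, and section VI gives divergence examples that mark their limits. Section VII concludes.

### A. Problem Definition and Notation

Each episode starts at a fixed state $x_0$ and has $n$ actions. We number each action by the state it leads to:
$$x_t=f_t(x_{t-1},a_t),\qquad x_t\in\mathbb R^{n_x},\quad a_t\in\mathbb R^{n_a},\quad 1\le t\le n .$$
The rewards are $r_t(x_{t-1},a_t)$, followed by a final reward $r_{n+1}(x_n)$. There is no discounting. All model and critic functions are smooth ($C^\infty$). Gradients of scalars are columns, and Jacobians have one row per output.

### B. Critic and Greedy Policy

The critic has a weight vector $w$, which may be shared between time steps in any way. It also has bias weights $b=(b_1,\dots,b_n)$, which correspond to $w_3,w_4$ in [1].

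An *action critic* has output $Q_t(x_{t-1},a_t,w)+b_t$. A *state critic* has output $V_t(x_t,w)+b_t$, and for it we define $Q_t=r_t+V_t(f_t,w)$. In both cases we put $Q_{n+1}=r_{n+1}$ and $b_{n+1}=0$.

The greedy policy is $\pi_t(x,w)=\arg\max_a Q_t(x,a,w)$. We assume that it is smooth, and that $H_t=-\partial^2Q_t/\partial a^2$ is positive definite at the greedy action. The total reward of the greedy trajectory is $J(w)$.

### C. Trajectory Shorthand Notation

The following matrices are evaluated along the greedy trajectory, so they are functions of $w$:
$$B_t=\frac{\partial f_t}{\partial a},\qquad M_t=\frac{\partial f_t}{\partial x}+B_t\frac{\partial\pi_t}{\partial x},\qquad \Omega_t=B_tH_t^{-1}B_t^T .$$
This $\Omega_t$ is the special matrix of [1]. We write $M_{st}=M_s\cdots M_{t+1}$, with $M_{tt}=I$. The problem is *fully actuated* if every $B_t$ has rank $n_x$, that is, if every $\Omega_t$ is positive definite.

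For a state critic, we also write
$$\Psi_t=\frac{\partial (\nabla_wV_t)}{\partial x},\qquad d_t=\nabla_xQ_{t+1}-\nabla_xV_t .$$
The vector $d_t$ is the one-step error in the value-gradient.

## II. Learning Algorithms and Definitions

### A. TD(λ), Sarsa(λ) and HDP

Suppose an episode uses the actions $a_t=\pi_t(x_{t-1},w)+v_t$, with offsets $v=(v_1,\dots,v_n)$. Along that episode define
$$\phi_t(w,v)=\nabla_wQ_t,\qquad \delta_t(w,v)=r_t+Q_{t+1}-Q_t .$$
The difference $e_t$ between the λ-return and the critic's output satisfies
$$e_t=\delta_t+b_{t+1}-b_t+\lambda e_{t+1},\qquad e_{n+1}=0, \tag{1}$$
where $\lambda\in[0,1]$. The batch weight update is
$$\Delta w=\alpha\sum_{t=1}^n\phi_te_t,\qquad \Delta b_t=\beta_te_t . \tag{2}$$
For an action critic this is Sarsa(λ). For a state critic it is TD(λ), which at λ = 0 is Heuristic Dynamic Programming (HDP).

The bias learning rates $\beta_t\in(0,1]$ are constants. Superscripts denote episodes. In episode $k$ we use
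$$v^k=\sigma_ku^k,\qquad \alpha_k=\sigma_k^2,\qquad \sigma_k=(k+k_0)^{-1/4}, \tag{3}$$
where $k_0$ is large. The proofs also allow an error of $O(\sigma_k^2)$ in $v^k$.

### B. Exploration Schemes

An *exploration scheme* has the form $u^k=C(w^k)\nu^k$, where $C$ is a smooth matrix function and $(\nu^k)_{k\in\mathbb Z}$ is a bounded sequence of vectors. It is *periodic* if $\nu^k$ is deterministic and periodic in $k$. It is *independent* if the $\nu^k$ are i.i.d. with mean zero. An independent scheme may have any correlations *within* an episode.

We write $\langle\cdot\rangle$ for the mean over a period or the expectation, respectively, with $w$ held fixed.

Our schemes will be built from $H_t$, $B_t$ and $M_t$ only. These matrices do not change if we replace the final reward, or add any function of $x_{t-1}$ to $r_t$. The agent therefore learns about such rewards only through eq. (2).

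### C. The Policy Gradient and VGL(λ)

Differentiating the greedy condition $\nabla_aQ_t=0$ gives $(\partial\pi_t/\partial w)^T=(\partial\phi_t/\partial v_t)H_t^{-1}$. Also,
$$\sum_{s\ge t}\delta_s=r_t+\dots+r_{n+1}-Q_t .$$
Since $\nabla_aQ_t=0$, this sum has the same gradient in $v_t$ as the total reward, at $v=0$. The chain rule then gives
$$\nabla J=\sum_{t\le s}\frac{\partial\phi_t}{\partial v_t}H_t^{-1}\nabla_{v_t}\delta_s . \tag{4}$$

For a state critic, offsets $u$ displace the states, to first order, by
$$\xi_t=M_t\xi_{t-1}+B_tu_t,\qquad \xi_0=0. \tag{5}$$
Let a prime denote the Jacobian in $v$ at $v=0$. Here $\delta_t=Q_{t+1}-V_t$, so the greedy condition gives
$$\phi_t'u=\Psi_t\xi_t,\qquad \delta_t'u=d_t^T\xi_t . \tag{6}$$
Hence eq. (4) becomes the identity of [2], [3]:
$$\nabla J=\sum_{t\le s}\Psi_tU^*_{ts}d_s,\qquad U^*_{ts}=\Omega_tM_{st}^T . \tag{7}$$
The VGL(λ) update with weighting matrices $W_t$ has the same form, with $\lambda^{s-t}W_tM_{st}^T$ in place of $U^*_{ts}$.

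## III. Analysis of the Averaged Weight Update

### A. The Drift

Let $Z$ be the shift matrix, so that $(Zb)_t=b_{t+1}$. Put $\Lambda=(I-\lambda Z)^{-1}$ and $\beta=\operatorname{diag}(\beta_t)$. Then eq. (1) reads $e=\Lambda(\delta-(I-Z)b)$. With $w$ frozen, the first-order response of the errors and biases to exploration obeys
$$\hat e^k=\Lambda\big(\delta'u^k-(I-Z)\hat y^k\big),\qquad \hat y^{k+1}=\hat y^k+\beta\hat e^k . \tag{8}$$

The transition matrix $P=I-\beta\Lambda(I-Z)$ is triangular, with diagonal entries $1-\beta_t$. Hence eq. (8) has a unique bounded solution on $k\in\mathbb Z$, namely
$$\hat y^k(w)=\sum_{i\ge0}P^i\beta\Lambda\delta'u^{k-1-i}.$$
We define the *drift* $D$ by
$$D^k(w)=\sum_t(\phi_t'u^k)\,\hat e_t^k,\qquad D(w)=\langle D^k(w)\rangle . \tag{9}$$

For a state critic, eq. (6) shows that
$$D=\sum_{t\le s}\Psi_tU_{ts}d_s, \tag{10}$$
where the matrices $U_{ts}$ depend only on λ, β and the displacements $\xi^k$. Our aim is to make $U=U^*$.

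For an independent scheme, $\hat y^k$ is independent of $u^k$, so
$$U_{ts}=\lambda^{s-t}\langle\xi_t\xi_s^T\rangle . \tag{11}$$

### B. The Bias Weights as a Filter

Now take a wave $u^k=\operatorname{Re}(\bar u z^k)$, where $\bar u$ is an amplitude vector and $z\ne1$ is a root of unity. In terms of complex amplitudes, $\hat y_t=\beta_t\hat e_t/(z-1)$. Therefore $\hat e_t=h_t(\hat e_t+\hat y_t)$, where
$$h_t(z)=\frac{z-1}{z-1+\beta_t}.$$
The linearisation of eq. (1) becomes
$$\hat e_t+\hat y_t=\delta_t'\bar u+\big(1-(1-\lambda)h_{t+1}\big)(\hat e_{t+1}+\hat y_{t+1}).$$
Unrolling this gives $\hat e_t=\sum_{s\ge t}T_{ts}\delta_s'\bar u$, with
$$T_{ts}(z)=h_t\prod_{i=t+1}^s\big(1-(1-\lambda)h_i\big). \tag{12}$$

So for $z\neq\pm1$, a displacement wave $\xi^k=\operatorname{Re}(\zeta z^k)$ contributes
$$\tfrac12\operatorname{Re}\big(T_{ts}(z)\,\zeta_t^{*}\zeta_s^T\big) \tag{13}$$
to $U_{ts}$, where $\zeta_t^*$ is the entrywise complex conjugate. Waves with distinct frequencies in $(0,\pi)$ contribute additively, because their cross terms have mean zero.

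On the unit circle, $\operatorname{Re}(z-1)=-|z-1|^2/2$. This gives
$$\operatorname{Re}h_t=(1-\beta_t/2)\,|h_t|^2 . \tag{14}$$
At low frequency, therefore, $T_{ts}$ is of first order in the frequency, while $\operatorname{Re}T_{tt}$ is of second order. Waves that are out of phase at two time steps can create an off-diagonal block of $U$ while adding very little to the diagonal. Eq. (11) offers no such freedom.

### C. From the Drift to Convergence

Fix a closed ball $\mathcal K$ containing $w^0$, and any initial biases. The following two lemmas are proved in the Appendix.

**Lemma 1.** *For sufficiently large $k_0$, whenever $j\le l$ and $w^0,\dots,w^{l-1}\in\mathcal K$,*
$$\Big|w^l-w^j-\sum_{k=j}^{l-1}\frac{D(w^k)}{k+k_0}\Big|\le E_j, \tag{15}$$
*where $E_j$ is non-increasing. For a periodic scheme, $E_j=O(\sigma_j)$. For an independent scheme, $E_j\to0$ almost surely, and $E_0\to0$ in probability as $k_0\to\infty$.*

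We say that learning *converges in $\mathcal K$ to accuracy $\varepsilon$* if the following hold for all sufficiently large $k_0$:

- **(C1)** $J(w^k)\ge J(w^0)-1$, up to and including any first exit from $\mathcal K$.
- **(C2)** If there is no exit, then $\limsup_k|\nabla J(w^k)|\le\varepsilon$.

For independent schemes, we require (C1) with probability tending to one as $k_0\to\infty$, and (C2) almost surely.

If the set $\{J\ge J(w^0)-1\}$ is bounded, we can choose $\mathcal K$ to contain it, and then (C1) rules out an exit. Without some such condition, even exact gradient ascent can have unbounded weights.

**Lemma 2.** *For each $\varepsilon>0$ there is an $\eta>0$, depending only on $J$, $\mathcal K$ and $\varepsilon$, such that $|D-\nabla J|\le\eta$ on $\mathcal K$ implies convergence to accuracy $\varepsilon$. If $D=\nabla J$ on $\mathcal K$, then learning converges to accuracy $0$, and $J(w^k)$ has a limit when there is no exit.*

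## IV. Convergence Results for TD(λ) and HDP

In this section we use a state critic, and assume full actuation for $w\in\mathcal K$. By eq. (5), any desired displacements $\xi$ are produced by
$$u_t=H_t^{-1}B_t^T\Omega_t^{-1}(\xi_t-M_t\xi_{t-1}).$$
So it is enough to design $\xi$. We do this on a neighbourhood of $\mathcal K$, and extend the scheme by a smooth cutoff.

### A. Periodic Exploration

Let $U^\circ(w)$ be any smooth block upper-triangular matrix with symmetric positive definite diagonal blocks. We construct a scheme with $U=U^\circ$, one block row at a time.

Give each pair $(\tau,m)$, with $1\le\tau\le n$ and $1\le m\le n_x$, its own frequency from $2\pi/N,\ 4\pi/N,\dots,2\pi nn_x/N$. The period $N$ will be large.

Suppose the waves for the rows before $\tau$ have been chosen. Let $R$ be $U^\circ$ minus their contributions, and suppose that $R_{\tau\tau}$ is symmetric positive definite. For each $m$, and each $s\ge\tau$, let $\chi_s$ be the $m$th column of $R_{\tau s}^TR_{\tau\tau}^{-1/2}$. Then
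$$\sum_m\chi_\tau\chi_s^T=R_{\tau s}.$$

At the frequency belonging to $(\tau,m)$, use the amplitudes
$$\zeta_s=\begin{cases}0&s<\tau,\\ \sqrt{2/\operatorname{Re}h_\tau}\;\chi_\tau&s=\tau,\\ \sqrt{2\operatorname{Re}h_\tau}\;\chi_s/T_{\tau s}&s>\tau.\end{cases} \tag{16}$$
By eq. (13), this wave adds nothing to earlier rows, and adds exactly $\chi_\tau\chi_s^T$ to block $(\tau,s)$. Summing over $m$ completes row $\tau$.

To a later block $(t,s)$, with $\tau<t\le s$, the wave adds
$$\operatorname{Re}h_\tau\cdot\operatorname{Re}\!\left(\frac{T_{ts}}{T_{\tau t}^{*}\,T_{\tau s}}\right)\chi_t\chi_s^T . \tag{17}$$
As $N\to\infty$, every $|T_{ts}|$ lies between positive constant multiples of $1/N$, by eq. (12). Also $\operatorname{Re}h_\tau=O(N^{-2})$, by eq. (14). So the scalar factor in eq. (17) is $O(1/N)$. The matrix in eq. (17) is symmetric when $s=t$.

By induction on $\tau$, the unfinished rows of $R$ equal those of $U^\circ$ up to $O(1/N)$, uniformly near $\mathcal K$, and their diagonal blocks are symmetric. For large $N$ these blocks stay positive definite. Hence every row can be completed exactly, with amplitudes that are smooth in $w$.

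Choosing $U^\circ=U^*$ and applying Lemma 2 gives our first result.

**Theorem 1.** *Take any fully actuated problem, any smooth state critic, any $\lambda\in[0,1]$, any bias rates $\beta_t\in(0,1]$ and any ball $\mathcal K$. There is a periodic scheme, built from $H_t$, $B_t$ and $M_t$, for which TD(λ) has drift exactly $\nabla J$ on $\mathcal K$. Learning converges in $\mathcal K$ to accuracy $0$.*

Other choices of $U^\circ$ make TD(λ) follow VGL(λ′), for any λ′ and any smooth positive definite weighting. So the exploration determines which VGL algorithm TD(λ) approximates.

### B. Independent Exploration

Define
$$\lambda^*=\max_{w\in\mathcal K}\ \max_{2\le t\le n}\ \big\|\Omega_t^{-1/2}M_t\Omega_{t-1}^{1/2}\big\|_2 , \tag{18}$$
with $\lambda^*=0$ if $n=1$. This is the greatest factor by which one greedy step scales a displacement, measured in the metrics $\Omega_t^{-1}$.

Suppose $\lambda>\lambda^*$. Let the $\nu_t$ be vectors of independent random signs, and put
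$$\xi_1=\Omega_1^{1/2}\nu_1,\qquad \xi_t=\lambda^{-1}M_t\xi_{t-1}+\big(\Omega_t-\lambda^{-2}M_t\Omega_{t-1}M_t^T\big)^{1/2}\nu_t . \tag{19}$$
The matrix under the square root is positive definite by eq. (18). Induction gives $\langle\xi_t\xi_t^T\rangle=\Omega_t$, and then $\langle\xi_t\xi_s^T\rangle=\lambda^{t-s}\Omega_tM_{st}^T$ for $t\le s$. By eq. (11), $U=U^*$. The noise prolongs each displacement by just enough to cancel the decay of the trace.

**Theorem 2.** *In the setting of Theorem 1, if $\lambda>\lambda^*$, then the independent scheme (19) makes TD(λ) converge in $\mathcal K$ to accuracy $0$.*

### C. The Examples of Fairbank and Alonso

The problem of [1] has $n=2$, $x_0=0$ and $x_t=x_{t-1}+a_t$. Its rewards are $-\kappa a_t^2$, followed by $-x_2^2$. The critic is $V_t=-c_tx^2+w_tx$, where $(w_1,w_2)^T=Fp$ for an invertible matrix $F$, and $p$ is the vector being learned. Here
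$$\Omega_t=\frac1{2(c_t+\kappa)},\qquad M_2=\frac{\kappa}{c_2+\kappa}.$$
The total reward is a negative definite quadratic form in $p$. So convergence to accuracy $0$ in a large enough ball means that $p\to0$, which gives the optimal trajectory.

**The TD(1) example** has $c_1=0.99$ and $c_2=\kappa=0.01$, so $\lambda^*\approx0.071$. Eq. (19) prescribes independent action noises with variances $0.5$ and $24.875$. Thus white noise is sufficient, once its variance at the second action is $49.75$ times that at the first.

**The TD(0) example** has $c_1=c_2=\kappa=0.01$, so
$$U^*=25\begin{pmatrix}1&1/2\\0&1\end{pmatrix}.$$
Take $\beta_1=\beta_2=1$. Eq. (12) gives $T_{tt}=1-z^{-1}$ and $T_{12}=z^{-1}-z^{-2}$, so
$$U_{tt}=\langle\xi_t^k(\xi_t^k-\xi_t^{k-1})\rangle,\qquad U_{12}=\langle\xi_1^k(\xi_2^{k-1}-\xi_2^{k-2})\rangle .$$
Use the following cycle, with $u_1=\xi_1$ and $u_2=\xi_2-\xi_1/2$.

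| $k \bmod 5$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $\xi_1^k$ | 1 | 0 | 0 | 1 | 0 |
| $\xi_2^k$ | 1 | 0 | 1 | 0 | 0 |

Then $U_{11}=U_{22}=2/5$ and $U_{12}=1/5$. Scaling the cycle by $\sqrt{62.5}$ makes $U=U^*$. Hence TD(0) converges to $p=0$ for every invertible $F$ and every starting point, provided $k_0$ is large enough.

As a check, [1] finds $(d_1,d_2)^T=AFp$, and with its matrix $A$ we get
$$\begin{pmatrix}2&1\\0&2\end{pmatrix}A=\begin{pmatrix}2&1\\0&2\end{pmatrix}\begin{pmatrix}-0.75&0.5\\-24.75&-50.5\end{pmatrix}=\begin{pmatrix}-26.25&-49.5\\-49.5&-101\end{pmatrix},$$
which is symmetric and negative definite.

Fast bias learning alone repairs neither example. With white action noise of unit variance, eq. (11) gives the drift $F^T\operatorname{diag}(1,5/4)AFp$. For the matrices $A$ and $F$ of [1], the trace of this system is about $132.8$ at λ = 0 and $2.51$ at λ = 1. Both systems remain unstable.

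## V. Convergence Results for Sarsa(λ)

We now drop full actuation and allow any action critic. A displacement can no longer be cancelled at the next step. Instead, we let the later bias weights learn quickly enough to filter it out.

Take an integer $L>2n_a$, and set
$$\beta_t=L^{2(t-n)-2},\qquad \omega_{\tau m}=2\pi mL^{2(\tau-n)-1},\qquad u_\tau^k=\sqrt2\,H_\tau^{-1/2}\big(\cos\omega_{\tau m}k\big)_{m=1}^{n_a}. \tag{20}$$
The frequencies are distinct and lie in $(0,\pi)$. Their common period is $L^{2n-1}$.

Let $\chi_{\tau m}$ be the $m$th column of $H_\tau^{-1/2}$, and let $z=\exp(\mathrm i\omega_{\tau m})$. Since $\phi_t$ does not depend on $v_\tau$ when $t<\tau$, wave $(\tau,m)$ contributes
$$\sum_{\tau\le t\le s}\operatorname{Re}T_{ts}(z)\;\frac{\partial\phi_t}{\partial v_\tau}\,\chi_{\tau m}\chi_{\tau m}^T\,\nabla_{v_\tau}\delta_s \tag{21}$$
to the drift.

Because $|z-1+\beta_t|\ge\beta_t$, for $t>\tau$ we have $|h_t|\le\omega_{\tau m}/\beta_t=O(1/L)$. On the other hand,
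$$|1-h_\tau|\le\frac{\beta_\tau}{|z-1|-\beta_\tau}=O(1/L).$$
By eq. (12), $T_{\tau s}=1+O(1/L)$, and $T_{ts}=O(1/L)$ for $t>\tau$. Both estimates are uniform in λ.

Now sum eq. (21) over $m$ and $\tau$, using $\sum_m\chi_{\tau m}\chi_{\tau m}^T=H_\tau^{-1}$. Comparison with eq. (4) gives $D=\nabla J+O(1/L)$ on $\mathcal K$. Lemma 2 then yields the following.

**Theorem 3.** *Take any problem and critic of section I, any ball $\mathcal K$ and any $\varepsilon>0$. For all sufficiently large $L$, and every $\lambda\in[0,1]$, the rates and exploration of eq. (20) make Sarsa(λ), or TD(λ) for a state critic, converge in $\mathcal K$ to accuracy $\varepsilon$.*

We may evaluate $H_\tau$ at the state actually visited, since this changes the offsets by only $O(\sigma_k^2)$. With an action critic, the algorithm is then entirely model-free.

## VI. Divergence Examples

We next show that the threshold in Theorem 2 cannot be lowered, and that the staggered rates in Theorem 3 cannot be omitted. Each example has $x_0=0$, a strictly concave total reward, and a critic that is linear in one weight $w$ and the biases. The optimum is at $w=0$.

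In each case we prove that $wD(w)>0$ for all $w\ne0$. Then $\dot w=D(w)$ diverges from every nonzero start. For the algorithm itself, suppose $w^0>0$ and take any $X>w^0$. The drift has a positive minimum on $[w^0/2,X]$, so eq. (15) forces $w^k$ past $X$ whenever $E_0<w^0/2$. Thus the weights leave any prescribed ball, with probability tending to one as $k_0\to\infty$. This is what we mean by divergence below.

### A. Divergence under Every Independent Scheme

Let $M>\lambda$. Choose $\theta\in(\lambda/2,M/2)$ and put $g=M-2\theta>0$. Define
$$x_1=a_1,\qquad x_2=2Mx_1+a_2,$$
$$r_1=-\tfrac14a_1^2,\qquad r_2=-\tfrac14a_2^2+\tfrac12q_1x_1^2,\qquad r_3=\tfrac12q_2x_2^2,$$
where
$$q_1=\tfrac12+M(M+\theta)+g\theta,\qquad q_2=-\frac{(M+\theta)/2+g}{M-\theta}.$$
In the coordinates $(x_1,x_2)$, the negative Hessian of the total reward is
$$\begin{pmatrix}M(M-\theta)-g\theta&-M\\-M&(M+g)/(M-\theta)\end{pmatrix}.$$
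Its determinant is $g^2$ and its last entry is positive. So the total reward is strictly concave.

Use the critic $V_1=-x^2/4+wx$, $V_2=-x^2/4-\theta wx$. The greedy policy gives $x_1=w$ and $x_2=Mx_1-\theta w$. Also $\Omega_1=\Omega_2=1$, so $\lambda^*=M$.

Along this trajectory, $\nabla_xV_1=w/2$ and $\nabla_xV_2=-(M+\theta)w/2$. Substituting gives
$$\Psi_1=1,\qquad\Psi_2=-\theta,\qquad d_1=g\theta w,\qquad d_2=-gw .$$
Eq. (7) gives $\nabla J=-g^2w$, whereas eqs. (10) and (11) give
$$D(w)=gw\,\big\langle\theta\xi_1^2-\lambda\xi_1\xi_2+\theta\xi_2^2\big\rangle .$$
This quadratic form is positive definite, because $2\theta>\lambda$.

**Theorem 4.** *For every $\lambda\in[0,1]$ and $M>\lambda$, there is a fully actuated problem and a linear critic, with $\lambda^*=M$, on which TD(λ) diverges for all bias rates and every independent scheme whose variance is nonzero at each $w$.*

This includes schemes designed with full knowledge of the rewards. The choice $M=3$, $\theta=1$ defeats every $\lambda\in[0,1]$ at once. Theorem 1 makes that same example converge for every λ.

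### B. Divergence without Staggered Bias Rates

Let $K\ge2$ and $\psi=3K^2$, and suppose $\beta_2\le K\beta_1$. Take $x_1=a_1$ and $x_2=x_1$, with rewards $r_t=-a_t^2/4$ and $r_3=0$. Use
$$V_1=-\tfrac14x^2+wx,\qquad V_2=-\tfrac12(\psi+1)x^2+\psi wx .$$
Then $x_1=x_2=w$ and $J=-w^2/4$. Also $\xi_1=\xi_2=u_1$, and
$$\Psi_1=1,\qquad \Psi_2=\psi,\qquad d_1=-\tfrac32w,\qquad d_2=w .$$

Let $\mu_w$ be the power spectrum of $u_1$ on the unit circle. It is atomic for a periodic scheme and uniform for an independent one. Eq. (12) gives
$$D(w)=w\int\operatorname{Re}\Big(\psi h_2-\tfrac12h_1-(1-\lambda)h_1h_2\Big)\,d\mu_w .$$
Since $|z-1+\beta_1|\ge\beta_1$, we have
$$|h_1|\le\big(1+|\beta_2-\beta_1|/\beta_1\big)|h_2|\le K|h_2| .$$
By eq. (14), the integrand is at least
$$\big(\psi/2-K^2/2-K\big)|h_2|^2=K(K-1)|h_2|^2,$$
which is positive for $z\ne1$.

**Theorem 5.** *For every $K\ge2$, there is a problem and a linear critic on which TD(λ) diverges whenever $\beta_2\le K\beta_1$. This holds for every λ, and every periodic or independent scheme whose first offset varies between episodes at each $w$.*

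Both examples apply to Sarsa(λ) too, by taking $Q_t=r_t+V_t$.

## VII. Conclusions

We have shown that the standard TD(λ) and Sarsa(λ) weight updates can be made to ascend the total reward, under a greedy policy and with any smooth critic. The covariance of the exploration plays the part of $\Omega_t$. Correlation within an episode can compensate for bootstrapping down to the threshold $\lambda^*$. Correlation between episodes, acting through the bias weights, can compensate for it completely.

The guarantee is of the same kind as for VGLΩ(1): it concerns stationary points of the total reward, and it requires a smooth greedy policy. We make no claim about learning speed, and the period in Theorem 3 is exponential in the horizon. The analysis also relies on deterministic dynamics and a fixed start state. It remains open whether exploration can achieve the same effect when the environment adds noise of its own.

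## Appendix

In this appendix we prove the two lemmas of section III-C. Constants in $O(\cdot)$ may depend on the problem, critic, scheme, λ, β, $\mathcal K$ and $b^0$, but not on $k$ or $k_0$. All estimates apply up to the first exit from $\mathcal K$.

### A. Proof of Lemma 1

We write $\sigma$ for $\sigma_k$. Note that $\sigma_k-\sigma_{k+1}=O(\sigma^5)$.

*The biases.* Define
$$y^k=b^k-(I-Z)^{-1}\delta(w^k,0),\qquad \tilde y^k=y^k-\sigma_k\hat y^k(w^k).$$
Expanding $\delta$ in the offsets gives
$$e^k=\sigma\hat e^k(w^k)-\Lambda(I-Z)\tilde y^k+O(\sigma^2). \tag{22}$$
Hence $\Delta w^k=O(\sigma^3+\sigma^2|\tilde y^k|)$. As long as $|\Delta w^k|\le1$, smoothness gives
$$y^{k+1}-y^k=\beta e^k+O(|\Delta w^k|). \tag{23}$$
The functions $\hat y^k$ are Lipschitz on bounded sets, uniformly in $k$. So subtracting eq. (8) gives
$$\tilde y^{k+1}=P\tilde y^k+O(\sigma^2+\sigma^2|\tilde y^k|).$$

Choose a norm in which $P$ is a contraction. For large $k_0$, there is then a fixed $\rho<1$ with $\|\tilde y^{k+1}\|\le\rho\|\tilde y^k\|+O(\sigma^2)$. The ratio $\sigma_{k+1}/\sigma_k$ is uniformly close to one, so induction gives
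$$\tilde y^k=O(\sigma^2+\rho^k).$$
The same induction maintains $|\Delta w^k|\le1$. It follows that $y^k$ and $e^k$ are $O(\sigma+\rho^k)$, and that $\Delta w^k=O(\sigma^3+\sigma^2\rho^k)$.

*The other weights.* Let $\Phi(w)$ have columns $\phi_t(w,0)$. Expanding $\phi_t$ in eq. (2), and using eq. (22), gives
$$\Delta w^k=\sigma^2\Phi(w^k)e^k+\sigma^4D^k(w^k)+O(\sigma^5+\sigma^3\rho^k).$$
The first term is larger than the second, but it telescopes. To see this, put $S^k=\sigma_k^2\Phi(w^k)\beta^{-1}y^k$, which is $O(\sigma^2)$. The factor $\sigma_k^2\Phi(w^k)$ changes by $O(\sigma^4)$ per episode. So eq. (23) gives
$$S^{k+1}-S^k=\sigma^2\Phi(w^k)e^k+O(\sigma^5+\sigma^3\rho^k).$$
Since $\sum_{k\ge j}\sigma_k^5=O(\sigma_j)$, summation gives
$$w^l-w^j=\sum_{k=j}^{l-1}\sigma_k^4D^k(w^k)+O(\sigma_j).$$

*Averaging.* As $\sigma_k^4=1/(k+k_0)$, it remains to replace $D^k$ by $D$.

For a periodic scheme, $Y^k(w)=\sum_{i=0}^{k-1}(D^i(w)-D(w))$ is periodic in $k$ and smooth in $w$. Therefore
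$$\sigma_k^4(D^k-D)(w^k)=\sigma_{k+1}^4Y^{k+1}(w^{k+1})-\sigma_k^4Y^k(w^k)+O(\sigma^6),$$
and the sum of these terms is $O(\sigma_j^2)$.

For an independent scheme, the terms $\sigma_k^4(D^k-D)(w^k)$, stopped at the first exit, are martingale differences of size $O(1/(k+k_0))$. Their series converges almost surely. By Doob's inequality, the supremum of its partial sums has mean square $O(1/k_0)$.

In both cases, take $E_j$ to be the supremum of the left side of eq. (15) over all admissible intervals starting at or after $j$. ∎

### B. Proof of Lemma 2

Fix $c>0$, and suppose that $\nabla J\cdot D\ge c$ at $w^j,\dots,w^{l-1}$. The points $\tilde w^k=w^j+\sum_{i=j}^{k-1}\sigma_i^4D(w^i)$ lie within $E_j$ of $w^k$. Taylor's theorem gives
$$J(\tilde w^{k+1})-J(\tilde w^k)\ge\sigma_k^4\big(c-O(E_j+\sigma_j)\big).$$
So, when $E_j+\sigma_j$ is small enough,
$$J(w^l)-J(w^j)\ge\frac c2\sum_{k=j}^{l-1}\sigma_k^4-O(E_j). \tag{24}$$

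*Choice of $\eta$.* Let $\Theta=1+\max_{\mathcal K}|\nabla J|$. Choose $\tau>0$ so that $\nabla J$ varies by at most $\varepsilon/2$ between points of $\mathcal K$ at distance at most $2\Theta\tau$. Fix a positive $\ell<\min(1,\varepsilon^2\tau/16)$.

By Sard's theorem, the critical values of $J$ on $\mathcal K$ form a compact set of measure zero. So we can choose finitely many closed intervals of positive length, which we call *bands*, that avoid these values. We choose them so that every open interval of length $\ell$ in $[\min_{\mathcal K}J-1,\ \max_{\mathcal K}J]$ contains a band.

There is a $g_0>0$ such that $|\nabla J|\ge g_0$ at every point of $\mathcal K$ whose value lies in a band. Put $\eta=\min(1,g_0/2,\varepsilon/4)$.

*Proof of (C1).* Within a band, $\nabla J\cdot D\ge g_0^2/2$. By eq. (24), $J$ can fall by at most $O(E_j)$ during a stay in the band that begins at or after episode $j$. A single step at or after episode $j$ changes $J$ by $O(E_j+\sigma_j)$. Hence no band can be crossed downwards once $E_j+\sigma_j$ is small enough.

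For large $k_0$ this holds from $j=0$, with probability tending to one in the independent case. This proves (C1). If there is no exit, it holds for all large $j$, and so
$$\limsup_kJ(w^k)-\liminf_kJ(w^k)\le\ell . \tag{25}$$

*Proof of (C2).* Suppose there is no exit, and $|\nabla J(w^j)|>\varepsilon$ for arbitrarily large $j$. Let $l$ be the first index with $\sum_{k=j}^{l-1}\sigma_k^4\ge\tau$. For large $j$, eq. (15) keeps $w^j,\dots,w^{l-1}$ within $2\Theta\tau$ of $w^j$.

At these points $|\nabla J|\ge\varepsilon/2$, so $\nabla J\cdot D\ge\varepsilon^2/8$. By eq. (24), $J$ rises by at least $\varepsilon^2\tau/16-o(1)$. This contradicts eq. (25).

Finally, if $D=\nabla J$ on $\mathcal K$, then eq. (25) and (C2) hold for arbitrarily small $\ell$ and $\varepsilon$. Hence, when there is no exit, $J(w^k)$ converges and $\nabla J(w^k)\to0$. ∎
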